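# Decomposability and the Global Monotonicity of the EM Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When its step is multiplied by a constant $t$ between 0 and 2, the EM gradient algorithm increases the likelihood near a non-degenerate maximum. Elsewhere it relies on a line search. We ask whether a change of parameters can make the line search unnecessary. We allow every parameterization that has an open convex domain and gives the objective of the M-step a negative definite Hessian for all data. For hierarchical log-linear models the answer is all or nothing. If the model is decomposable, an incomplete beta transformation makes the algorithm monotone from every starting point and for every $t\le 2$, whatever data are missing, as long as the expected counts are positive. If it is not decomposable, there are tables of arbitrarily large sample size $m$, and starting points, at which every allowed parameterization requires $t$ to be smaller than a negative power of $m$. Exponential hazard regression with an intercept divides in the same way between saturated and unsaturated designs. The positive results follow from a comparison theorem for one-parameter exponential families.

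*Keywords*: CONTINGENCY TABLE; DECOMPOSABLE MODEL; LINE SEARCH; NEWTON'S METHOD; REPARAMETERIZATION; STEP DOUBLING

## 1. INTRODUCTION

Much of the appeal of the EM algorithm (Dempster *et al.*, 1977) is that it never lowers the likelihood. For problems with no explicit M-step, Lange (1995) proposed taking one Newton step instead. He proved that the resulting EM gradient algorithm has the local rate of the EM algorithm. He also proved that it is locally monotone, even when its step is multiplied by any $t\in(0,2)$. His global theory needed a line search, although his numerical examples were monotone without one. He observed as well that the new algorithm, unlike its parent, changes when the model is reparameterized. These remarks raise a question. Can the freedom to choose parameters turn local monotonicity into global monotonicity?

Earlier work on the monotonicity of Newton's method has mostly kept the co-ordinates fixed. Böhning and Lindsay (1988) replaced the Hessian by a bound. Karimireddy *et al.* (2018) and Sun and Tran-Dinh (2019) obtained safe damped steps from bounds on the variation of the Hessian, and Léger and Aubin-Frankowski (2023) gave conditions for global convergence of the undamped method. When the M-step is explicit, Févotte and Idier (2011) and Yu (2012) showed how to lengthen it in particular problems without losing monotonicity. Changes of parameters have been used to make log-likelihoods concave (Pratt, 1981) or nearly quadratic (Anscombe, 1964; Hougaard, 1982). Our positive results use Anscombe's transformation. We know of no earlier proof that it makes a doubled Newton step globally monotone, and of no earlier bound on the step that holds across parameterizations.

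To state the problem, let $L(\theta)$ be the log-likelihood of the observed data and $Q(\theta|\theta^n)$ the function produced by the E-step. In our models $Q$ depends on the data and on $\theta^n$ only through a vector $s$ of expected complete data statistics, so we write it as $Q_s(\theta)$. The range of $s$ is specified with each model. The relaxed EM gradient step is

$$M_t(\theta)=\theta-t\,\mathrm d^2Q_s(\theta)^{-1}\,\mathrm dQ_s(\theta),\qquad t>0, \tag{1}$$

with $s$ computed at the current point. Gradients are column vectors, $*$ denotes transpose and $\preceq$ is the positive semidefinite order.

A *parameterization* is a twice continuously differentiable diffeomorphism from an open convex set $U\subset\mathcal R^k$ onto the model. We call it *admissible* if $\mathrm d^2Q_s(\theta)$ is negative definite for all $\theta$ and all $s$. These are Lange's assumptions on $U$ and $Q$, imposed for all data at once. An admissible parameterization is *$t$-monotone* if

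$$M_t(\theta)\in U\quad\text{and}\quad Q_s\{M_t(\theta)\}\ge Q_s(\theta)\qquad\text{for all }\theta\text{ and }s. \tag{2}$$

Condition (2) makes the algorithm monotone for every pattern of missing data, since $L$ gains at least as much as $Q_s$. When nothing is missing, the two functions coincide. By concavity, property (2) for one $t$ implies it for all smaller $t$. It never holds for $t>2$, because near the maximum of $Q_s$ the gain is asymptotic to $t-t^2/2$ times a positive quantity.

We shall prove that a hierarchical log-linear model has a 2-monotone parameterization if it is decomposable, and has no $t$-monotone parameterization for any $t>0$ otherwise. Within this class, therefore, admissible reparameterization can extend Lange's local result to its full global form, but only for the models whose M-step is available in closed form.

Section 2 introduces the models and illustrates the conclusions. Section 3 constructs monotone parameterizations, and Section 4 proves the impossibility results. The discussion describes their scope and some open problems.

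## 2. EXAMPLES

### 2.1. *Incomplete Contingency Tables*

Let $I$ be a finite set of cells and $\mathcal M$ a linear space of functions on $I$ that contains the constants. The corresponding log-linear model consists of the positive probability vectors $p$ with $\ln p\in\mathcal M$. If some observations are only partially classified, the E-step yields expected counts $s_i$ and

$$Q_s(\theta)=\sum_{i\in I}s_i\ln p_i(\theta).$$

We let $s$ range over all positive vectors. The natural parameterization is always admissible.

In a hierarchical model the cells are the joint levels of several factors, each with at least two levels. Certain sets of factors, called generators, are specified, and every factor belongs to at least one. The space $\mathcal M$ is spanned by the functions that depend only on the factors in a single generator. The interaction graph joins two factors when they share a generator. The model is *decomposable* if every complete set of this graph lies within a generator and the graph has no chordless cycle of length four or more (Darroch *et al.*, 1980; Lauritzen, 1996).

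The smallest non-decomposable model is the $2\times2\times2$ table with no three-factor interaction. Its iterative M-step was one motivation for the ECM algorithm of Meng and Rubin (1993). For a large integer $K$, consider the following counts.

| Cell | 000 | 011 | 101 | 110 | 001 | 010 | 100 | 111 |
|---|---|---|---|---|---|---|---|---|
| Starting table | $1$ | $1$ | $K^2$ | $K^2$ | $K$ | $K$ | $K$ | $K$ |
| Observed table | $K+1$ | $1$ | $K^2$ | $K^2$ | $K$ | $K$ | $K$ | $K$ |

The first table fits the model exactly, and we start at its proportions. The second adds $K$ observations to a total of about $2K^2$. Proposition 4 shows that, in every admissible parameterization, step (1) leaves the domain or lowers the likelihood unless $t=O(K^{-1}\ln K)$.

### 2.2. *Hazard Regression and Poisson Rates*

Consider the two-state case of the survival model in Section 2.3 of Lange (1995). There are $J$ distinct covariate vectors $w_1,\ldots,w_J$, which span $\mathcal R^k$ and all have first component 1. With hazards $\lambda_j=\exp(\eta^*w_j)$,

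$$Q_s=\sum_{j=1}^J(N_j\ln\lambda_j-T_j\lambda_j). \tag{3}$$

Here $s$ consists of the expected numbers of events $N_j$ and the expected times at risk $T_j$, which range over all positive values.

If $J=k$, the hazards vary freely, and the EM algorithm multiplies $\lambda_j$ by $r_j=N_j/(T_j\lambda_j)$. In the parameters $\lambda_j^{1/3}$, step (1) multiplies the $j$th parameter by $1+t(r_j-1)/(r_j+2)$. For $t=2$ the update is

$$\lambda_j^{n+1}=\lambda_j^n\left(\frac{3r_j}{r_j+2}\right)^3. \tag{4}$$

Proposition 1 shows that this doubled step never lowers the likelihood. The same formula applies to any problem in which $Q_s$ has the form (3) with free rates, such as emission tomography (Lange and Carson, 1984). If $J>k$, proposition 6 shows that no parameterization is $t$-monotone for any $t>0$.

### 2.3. *Robust Linear Regression*

Property (2) can also explain monotonicity seen in practice. For regression with $t$-distributed errors, Lange (1995) used the parameters of Pratt (1981), namely the reciprocal scale $\alpha$ and the scaled coefficients $\beta$. When the degrees of freedom are known,

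$$Q_s=m\ln\alpha-\tfrac12\sum_{i=1}^m w^i(\alpha Y^i-\beta^*z^i)^2$$

with positive weights $w^i$. Suppose that the design has full rank, and let $b$ and $S>0$ be the weighted least squares estimate and residual sum of squares. In the variables $\alpha$ and $\gamma=\beta-\alpha b$, the function $Q_s$ is the sum of $m\ln\alpha-\alpha^2S/2$ and a negative definite quadratic form in $\gamma$.

Newton's method is unaffected by this linear change. It sets $\gamma$ to 0 and multiplies $\alpha$ by $u=2/(1+\alpha^2S/m)$. The terms in $\alpha$ then gain

$$m\,(\ln u-u+u^{-1}+u^2/2-1/2).$$

This vanishes at $u=1$ and has derivative $m(u-1)(1+u^{-2})$, so it is non-negative. With known degrees of freedom, the unrelaxed algorithm is therefore globally monotone as it stands.

## 3. CONSTRUCTION OF MONOTONE PARAMETERIZATIONS

We begin with a one-parameter exponential family with natural parameter $\eta$, cumulant function $A(\eta)$, mean $\mu$ and variance function $V(\mu)$. Up to a positive factor, $Q_s=s\eta-A(\eta)$, and $s$ ranges over the open interval of means. The parameter of Anscombe (1964) is

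$$\theta=\int V(\mu)^{-2/3}\,\mathrm d\mu. \tag{5}$$

Let primes denote derivatives with respect to $\theta$, and put $W=V^{1/3}$. Since $\mu'=W^2$ and $\eta'=1/W$, the function $g=-Q_s'$ equals $(\mu-s)/W$. Two differentiations give $g''=(\mu-s)(1/W)''$. Thus

$$g''=qg,\qquad q=W(1/W)''=\frac{2(\mathrm dV/\mathrm d\mu)^2-3V\,\mathrm d^2V/\mathrm d\mu^2}{9V^{2/3}}. \tag{6}$$

The coefficient $q$ does not involve $s$. This allows all data to be handled by a single comparison of Sturm's type.

*Proposition 1.* Suppose that $q>0$, that $\rho=(2/q)^{1/2}$ satisfies $|\rho'|\le1$ and that $\rho$ tends to 0 at each finite end point of $U$. Then parameterization (5) is $t$-monotone for $0<t\le2$. The increase in $Q_s$ is strict except at its maximum.

*Proof.* Fix $s$. Translate $\theta$ and rescale $Q_s$ so that $g(0)=0$ and $g'(0)=1$. Then $g$ has the sign of $\theta$, and equation (6) gives $g'\ge1$. This proves admissibility. Put $F(\theta)=\int_0^\theta g$. Because the hypotheses are unchanged by reflection, it suffices to show that a step from a point $x<0$ stays in $U$ and reduces $F$.

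Let $b=\rho(0)$. The hypotheses on $\rho$ imply that $[0,b)\subset U$. They also imply that $\rho(\theta)\le b-\theta$ for $\theta<0$ and $\rho(\theta)\ge b-\theta$ for $0\le\theta<b$. Hence $q_0=2/(b-\theta)^2$ satisfies $q\ge q_0$ to the left of 0 and $q\le q_0$ on $[0,b)$.

In terms of $y=1-\theta/b$, the solution of $g_0''=q_0g_0$ with $g_0(0)=0$ and $g_0'(0)=1$, and its integral from 0, are

$$g_0=\frac b3\left(\frac1y-y^2\right),\qquad F_0=\frac{b^2}3\left(\frac{y^3-1}3-\ln y\right).$$

The Wronskian $g'g_0-gg_0'$ vanishes at 0 and has derivative $(q-q_0)gg_0$. It is therefore non-positive on $U\cap(-\infty,b)$. So $g/g_0$ is non-increasing, and its limit at 0 is 1. It follows that $F\ge F_0$ to the left of 0 and $F\le F_0$ on $[0,b)$. Dividing the Wronskian by $g'g_0'$ also gives

$$x<M_t(x)\le x_0,\qquad\text{where }x_0=x-2g_0(x)/g_0'(x).$$

The move from $x$ to $x_0$ multiplies $y>1$ by $u=3/(1+2y^3)\in(0,1)$. In particular $x_0<b$, so $M_t(x)\in U$. Substituting $y^3=(3-u)/(2u)$, we find that

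$$F_0(x)-F_0(x_0)=\frac{b^2}3\,\phi(u),\qquad \phi(u)=\ln u+\frac{(3-u)(1-u^3)}{6u}.$$

Now $\phi(1)=0$ and

$$\frac{\mathrm d\phi}{\mathrm du}=\frac{(u-1)^3(u+1)}{2u^2},$$

so $\phi(u)>0$. If $M_t(x)\le0$, the step reduces $F$ because $F$ decreases to the left of 0. Otherwise

$$F\{M_t(x)\}\le F_0\{M_t(x)\}\le F_0(x_0)<F_0(x)\le F(x).\qquad\square$$

For the Poisson family, $\theta=3\mu^{1/3}$ and $\rho=\theta$, which justifies update (4). For the gamma family with known shape, $\theta=-3\mu^{-1/3}$ and $\rho=|\theta|$. For the binomial family, $V=\mu(1-\mu)$ and

$$\theta=\int_0^\mu\{v(1-v)\}^{-2/3}\,\mathrm dv. \tag{7}$$

Here equation (6) gives $\rho=3V^{1/3}(1-V)^{-1/2}$, which vanishes at both end points. Since $(\mathrm dV/\mathrm d\mu)^2=1-4V$,

$$(\rho')^2=\frac{(1-4V)(1+V/2)^2}{(1-V)^3}=1-\frac{27V^2}{4(1-V)^3}\le1.$$

Proposition 1 therefore covers all three families. No other smooth transformation could have served.

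*Proposition 2.* If a three times continuously differentiable parameterization of a one-parameter exponential family is 2-monotone, then it is an affine function of parameter (5).

*Proof.* For the doubled increment $\delta=-2Q_s'/Q_s''$, the linear and quadratic Taylor terms cancel. Near the maximum $\hat\theta$ of $Q_s$, the gain is thus $Q_s'''(\hat\theta)\delta^3/6+o(|\delta|^3)$. As $\delta$ takes both signs, $Q_s'''(\hat\theta)=0$. Since $Q_s'=(s-\mu)\eta'$ and every point is the maximum for some $s$, we obtain $\mu''\eta'+2\mu'\eta''=0$ everywhere. Hence $\mu'(\eta')^2=(\mu')^3/V^2$ is constant. $\square$

We turn to contingency tables. Following Lange (1995), call $L$ upper compact if all the sets $\{\theta\in U:L(\theta)\ge c\}$ are compact.

*Proposition 3.* Every decomposable hierarchical model has a parameterization that is $t$-monotone for all $0<t\le2$. If $L$ is upper compact and its stationary points are isolated, then in this parameterization iteration (1), with no line search, converges to a stationary point from every starting point.

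*Proof.* Number the factors in a perfect ordering of the interaction graph. The model then consists of the products, over the factors, of arbitrary positive conditional distributions of each factor given its earlier neighbours (Lauritzen, 1996). Describe each conditional distribution by its continuation ratios, that is, the probability of each level but the last given that no lower level occurs. These ratios $\pi_1,\ldots,\pi_k$ range over $(0,1)^k$, and

$$Q_s=\sum_{l=1}^k\{a_l\ln\pi_l+b_l\ln(1-\pi_l)\},$$

where $a_l$ and $b_l$ are non-empty sums of expected counts. Apply transformation (7) to each $\pi_l$. The domain is an open cube and the Hessian is diagonal, so step (1) acts separately on each binomial term. Proposition 1 proves the first assertion.

If $L$ is upper compact, so is $Q_s$, since it lies below $L$ up to a constant. This forces every $a_l$ and $b_l$ to be positive, even if some expected counts vanish. Thus $M_t$ is a continuous map of $U$ into itself. It fixes the stationary points of $L$ and strictly increases $L$ at all other points. Proposition 6 of Lange (1995) states that, when $L$ is differentiable and upper compact with isolated stationary points, the iterates of any such map converge to a stationary point. $\square$

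## 4. OBSTRUCTIONS TO GLOBAL MONOTONICITY

Transformation (7) works because it gives the log-probability of a rare cell enough curvature to restrain the Newton step. In a log-linear model, however, the log-probabilities obey linear relations that no change of parameters can alter. Such a relation may bound the curvature for a rare cell by that for much commoner cells, while the rare cell remains free to move when those cells stand still. The next proposition makes this precise.

*Proposition 4.* Let $e\in\mathcal M$ be integer valued with minimum 0, let $a$ be a cell and put $G=\{j:e_j>e_a\}$. Suppose that

(a) there are probability vectors $\nu$ and $\xi$ on $I$, with $\nu$ supported on $G$ and $\xi_a>0$, such that $\sum_i\nu_ix_i=\sum_i\xi_ix_i$ for all $x\in\mathcal M$, and

(b) some $z\in\mathcal M$ vanishes on $G$ and has $z_a=1$.

For an integer $K\ge 2$, put $n_i=K^{e_i}$. Let the starting point $\theta$ have cell probabilities proportional to the $n_i$, and let the observed counts be $s_a=(K+1)n_a$ and $s_i=n_i$ for $i\ne a$. There are constants $C$ and $K_0$, not depending on the parameterization, with the following property. If $K\ge K_0$, then in every admissible parameterization the conditions $M_t(\theta)\in U$ and $Q_s\{M_t(\theta)\}\ge Q_s(\theta)$ imply that

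$$t\le C K^{-1}\ln K.$$

*Proof.* Put $f_i=-\ln p_i$. Letting one count dominate the rest in the definition of admissibility shows that every $f_i$ is convex on $U$. Write $\bar f=\sum_j\nu_jf_j$ and $\kappa=\xi_a$. Because $(f_i)_{i\in I}$ belongs to $\mathcal M$ at every point, condition (a) shows that

$$\bar f-\kappa f_a=\sum_{i\ne a}\xi_if_i\quad\text{is convex on }U. \tag{8}$$

Note also that $n_j\ge Kn_a$ for $j\in G$, whereas $n_i\le n_a$ for $i\notin G$.

We first bound the Hessian. All derivatives below are evaluated at $\theta$. Differentiating $\sum_ip_i=1$ once and twice gives

$$\sum_in_i\,\mathrm df_i=0,\qquad \sum_in_i\,\mathrm d^2f_i=\sum_in_i\,\mathrm df_i\,\mathrm df_i^*=B,$$

say. Hence $\mathrm dQ_s=-Kn_a\,\mathrm df_a$, and $H=-\mathrm d^2Q_s$ equals $B+Kn_a\,\mathrm d^2f_a$. By property (8),

$$\kappa Kn_a\,\mathrm d^2f_a\preceq Kn_a\,\mathrm d^2\bar f\preceq\sum_{j\in G}n_j\,\mathrm d^2f_j\preceq B.$$

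Therefore

$$B\preceq H\preceq(2/\kappa)B. \tag{9}$$

Next consider the leverage of cell $a$,

$$h=n_a\,\mathrm df_a^*B^{-1}\mathrm df_a=\max_{v\ne0}\frac{n_a(\mathrm df_a^*v)^2}{\sum_in_i(\mathrm df_i^*v)^2}\le1.$$

As $v$ varies, the vector $(\mathrm df_i^*v)_{i\in I}$ runs through all elements of $\mathcal M$ that have mean 0 under $p$. We may thus take it to be $z-\bar z$, where $\bar z=\sum_ip_iz_i$. Since $z$ vanishes on $G$, we have $|\bar z|\le K^{-1}\sum_i|z_i|$ and

$$\sum_in_i(z_i-\bar z)^2\le\sum_in_iz_i^2\le n_a\sum_iz_i^2.$$

For $K\ge2\sum_i|z_i|$ it follows that $h\ge h_0$, where $h_0=(4\sum_iz_i^2)^{-1}$.

Let $\delta=H^{-1}\mathrm dQ_s$ be the Newton increment, and put

$$D=-\mathrm df_a^*\delta=Kn_a\,\mathrm df_a^*H^{-1}\mathrm df_a.$$

Inequalities (9) give $\kappa h_0K/2\le D\le K$. They also give

$$\sum_in_i(\mathrm df_i^*\delta)^2=\delta^*B\delta\le\delta^*H\delta=Kn_aD\le K^2n_a,$$

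so $|\mathrm df_j^*\delta|\le K^{1/2}$ for $j\in G$. The convex function (8) therefore has a large initial slope along $\delta$:

$$(\mathrm d\bar f-\kappa\,\mathrm df_a)^*\delta\ge\kappa^2h_0K/2-K^{1/2}. \tag{10}$$

Finally, we show that a monotone step can raise this function only slightly. Suppose that $\theta+t\delta\in U$ and that $Q_s$ does not decrease. Put $\Delta_i=f_i(\theta+t\delta)-f_i(\theta)$ and $y=-\Delta_a$. Monotonicity says that $\sum_in_i\Delta_i\le Kn_ay$. Since the new probabilities sum to 1, we also have $\sum_in_i\{\exp(-\Delta_i)-1\}=0$. Adding these relations yields

$$\sum_in_i\{\exp(-\Delta_i)-1+\Delta_i\}\le Kn_ay. \tag{11}$$

Every term on the left is non-negative, so $y\ge0$. The term for cell $a$ gives $\exp(y)-1\le(K+1)y$. Because $\exp(y)-1\ge y\exp(y/2)$, this implies that $y\le2\ln(K+1)$. The term for a cell $j\in G$ gives $\Delta_j-1\le Kn_ay/n_j\le y$.

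Function (8) thus increases by $\sum_j\nu_j\Delta_j+\kappa y\le1+2y$. By convexity it increases by at least $t$ times its initial slope. Inequality (10) now gives

$$t\,(\kappa^2h_0K/2-K^{1/2})\le1+4\ln(K+1),$$

which proves the proposition. $\square$

It remains to find this configuration in every non-decomposable model. We do so by passing to a face of the marginal polytope, a familiar device in the study of these models (compare Geiger *et al.* (2006)).

*Proposition 5.* For every non-decomposable hierarchical model there are constants $c>0$ and $C'$, and positive integer tables of arbitrarily large total $m$, with the following property. Each table has a starting point from which, in every admissible parameterization, step (1) leaves the domain or lowers the likelihood whenever $t>C'm^{-c}$. In particular, no parameterization is $t$-monotone for any $t>0$.

*Proof.* Label two levels of each factor 0 and 1. We define a set of cells $E$, identified with $\{0,1\}^r$ for some $r\ge3$, in one of two ways.

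Suppose first that some complete set of the interaction graph lies in no generator, and choose a minimal such set. It has $r\ge3$ members, and each of its proper subsets lies in a generator. Let $E$ consist of the cells in which these $r$ factors are at level 0 or 1 and all other factors are at level 0.

Otherwise there is a chordless cycle of length $l\ge4$, whose factors we number $1,\ldots,l$. Let $E$ consist of the cells in which these factors are at level 0 or 1, factors $3,\ldots,l$ are all at the same level and all other factors are at level 0. The levels of factors 1, 2 and 3 identify $E$ with $\{0,1\}^3$. A generator meets the cycle in at most two adjacent factors. The edges $\{1,2\}$, $\{2,3\}$ and $\{l,1\}$ supply all three pairs of binary co-ordinates.

In either case, the restrictions to $E$ of the functions in $\mathcal M$ are exactly the sums of functions that each omit at least one of the $r$ co-ordinates. Call a cell of $E$ even or odd according to the sum of its co-ordinates. The restrictions are then exactly the functions $x$ on $E$ with

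$$\sum_{i\text{ even}}x_i=\sum_{i\text{ odd}}x_i. \tag{12}$$

Moreover, each condition defining $E$ involves one factor or one edge of the graph. The number $\chi_i$ of conditions violated by cell $i$ therefore defines an element $\chi$ of $\mathcal M$ that vanishes on $E$ and is positive elsewhere.

There are at least four even cells. Assign the value 0 to two of them, $a$ and $b$, the value 2 to two others and the value 1 to every remaining cell of $E$. This function satisfies equation (12). As $\mathcal M$ is spanned by indicator functions, a positive integer multiple of it extends to an integer-valued element of $\mathcal M$. Subtract a large integer multiple of $\chi$ and add a constant to obtain $e\in\mathcal M$ with minimum 0 and $G=E\setminus\{a,b\}$.

Condition (a) holds with $\nu$ uniform on the odd cells and $\xi$ uniform on the even cells. For condition (b), take the function on $E$ equal to 1 at $a$, $-1$ at $b$ and 0 elsewhere. It satisfies equation (12) and so extends to $\mathcal M$.

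Proposition 4 now applies. Its table has total $m\le2|I|K^{\max e}$, so the assertion holds for any $c<1/\max e$. $\square$

The table in Section 2.1 has $\max e=2$, and the bound there is $t=O(m^{-1/2}\ln m)$.

The failure also occurs with data that are really incomplete. Fix an admissible parameterization and a $t$ above the bound. Replicate the table many times, which leaves step (1) unchanged, and add a fixed batch of partially classified observations. After division by the number of replicates, $s$ tends to the original table. The added terms in $L$ are non-positive and tend to 0 at the starting point. If the step were monotone for arbitrarily many replicates, the new points would lie in a compact level set of the original log-likelihood. Their limit would contradict proposition 4.

In hazard regression the times at risk are free as well as the counts. This leads to a simpler obstruction, which is present at every starting point.

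*Proposition 6.* In model (3), if $J=k$, the parameters $\lambda_j^{1/3}$ are $t$-monotone for $0<t\le2$. If $J>k$, no parameterization is $t$-monotone for any $t>0$.

*Proof.* The first assertion is the Poisson case of proposition 1, applied to each co-ordinate. For the second, take an admissible parameterization and put $\ell_j=\ln\lambda_j$. Then

$$\mathrm d^2Q_s=\sum_j\{(N_j-T_j\lambda_j)\,\mathrm d^2\ell_j-T_j\lambda_j\,\mathrm d\ell_j\,\mathrm d\ell_j^*\}.$$

Letting $N_j$ or $T_j$ dominate all the other statistics gives $0\preceq-\mathrm d^2\ell_j\preceq\mathrm d\ell_j\,\mathrm d\ell_j^*$. Hence $\mathrm d^2\ell_j=-\gamma_j\,\mathrm d\ell_j\,\mathrm d\ell_j^*$ for some scalar function $\gamma_j$.

Choose a minimal linearly dependent set $\{w_j:j\in P\}$, so that $\sum_{j\in P}c_jw_j=0$ with every $c_j\ne0$. The $w_j$ are distinct and have first component 1, so $P$ contains at least three indices, say 1, 2 and 3. Differentiating $\sum_{j\in P}c_j\ell_j=0$ twice gives

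$$\sum_{j\in P}c_j\gamma_j\,\mathrm d\ell_j\,\mathrm d\ell_j^*=0. \tag{13}$$

The $\mathrm d\ell_j$ have the same linear dependences as the $w_j$. By minimality there is a vector $u$ with $\mathrm d\ell_1^*u=1$ that is orthogonal to $\mathrm d\ell_j$ for $j\in P\setminus\{1,2\}$. Likewise there is a vector $v$ with $\mathrm d\ell_1^*v=1$ that is orthogonal to $\mathrm d\ell_j$ for $j\in P\setminus\{1,3\}$. Evaluating the bilinear form (13) at $(u,v)$ shows that $\gamma_1=0$. This holds at every point, so $\ell_1$ is affine on $U$.

At any starting point, take $T_j=1/\lambda_j$ for all $j$, $N_1=K+1$ and $N_j=1$ for $j\ne1$. Then $\mathrm dQ_s=K\,\mathrm d\ell_1$ and $\mathrm d^2Q_s=-\sum_j\mathrm d\ell_j\,\mathrm d\ell_j^*$. If step (1) stays in $U$, it raises $\ell_1$ by exactly $y=tKh$, where

$$h=w_1^*\Bigl(\sum_jw_jw_j^*\Bigr)^{-1}w_1>0.$$

The terms of $Q_s$ with $j\ne1$ start at their maxima and cannot increase. The first term changes by $(K+1)y-\exp(y)+1$. Monotonicity therefore requires $t\le2\ln(K+1)/(hK)$, and $K$ is arbitrary. $\square$

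## 5. DISCUSSION

In the two classes of models studied here, the line search can be removed by reparameterization in the decomposable and saturated cases and in no others. Those are the cases in which we could have used the EM algorithm itself. The gain there is that the step may be doubled with a global guarantee. At a maximum, doubling replaces each eigenvalue $\omega$ of the differential of the EM map by $2\omega-1$. In the remaining cases some safeguard on the step is indispensable.

The tables and starting points of proposition 5 do not depend on the parameterization. Choosing a new admissible parameterization at each iteration, even after seeing the data, therefore does not help. On these tables step halving must be applied at least $c\log_2m-O(1)$ times in a single iteration. The proof of proposition 4 uses the matrix $H$ only through inequalities (9). The Fisher information of the complete data is $(m/\sum_in_i)B$, which also satisfies them. Hence the same bound holds for the algorithm of Titterington (1984) in every admissible parameterization.

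Two restrictions should be kept in mind. First, admissibility requires concavity for all data. Co-ordinates that are designed for a single data set and lose concavity on others are not covered. Second, the bound describes the worst case. Our tables have cells of very different sizes, and we have not tried to optimize the constants. Nothing here conflicts with the experience that the algorithm is usually monotone.

Proposition 4 applies to all log-linear models, but we have proved its converse only for hierarchical ones. We do not know whether a general log-linear model with no configuration satisfying conditions (a) and (b) must have a $t$-monotone parameterization for some $t>0$. It would also be interesting to learn whether decomposability plays the same role in Gaussian graphical models.
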